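# On Categorical Time Series Models with Endogenous Covariates and Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationarity, ergodicity and mixing of categorical time series whose latent process follows a GARCH-type recursion. Available results need independent errors, together with either strictly exogenous covariates or weak feedback from the observations. Here the covariates and errors form a general stationary ergodic process. Under contraction of the latent recursion and a support condition, we prove existence and pathwise uniqueness for all intercepts outside a set of Hausdorff codimension at least one. This bound is attained. The exceptional set is empty when the errors have bounded conditional densities. Under uniform contraction, polynomial mixing rates pass to the response without loss. The main tool is an entropy decrement argument.

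## 1 Introduction

This article removes the independence and exogeneity assumptions from the stability theory of categorical time series with a latent process. In these models the observed category maximizes a utility, which is the sum of an intercept, a latent process and an error. Independent Gumbel errors give the multinomial logistic model and Gaussian errors give the probit model. An omitted persistent variable makes the errors serially dependent, and usually also correlates them with the covariates.

Fokianos and Truquet (2019, Theorem 1) proved that the logistic model without covariates has a unique stationary solution, with geometrically $\phi$-mixing response, if the recursion contracts in its latent arguments. The feedback from past categories may be of any size. Truquet (2020) added strictly exogenous covariates. For first-order models, Doukhan, Neumann and Truquet (2023) weakened the contraction to contraction on average. Both papers condition on the whole covariate path and then couple transition kernels. This amounts to taking i.i.d. errors independent of the covariates.

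Without this independence, less is known. Models with finitely many lags and no latent recursion are treated by de Jong and Woutersen (2011), Debaly and Truquet (2021) and Truquet (2023). With a latent recursion, predetermined covariates have been handled by restricting the feedback. For the binary logistic model $\lambda_t=A_1\lambda_{t-1}+B_1Y_{t-1}+B_0Z_t$, Debaly and Truquet (2023) require $|A_1|+|B_1|/4<1$ in place of $|A_1|<1$. We know of no result allowing a latent recursion, unrestricted feedback and dependent errors together.

The difficulty is that the observed category is a discontinuous function of the utilities. Two trajectories that share many categories have close latent values, but a dependent error can fall between them and separate them again. We show that this can keep happening only for a thin set of intercepts, whatever the law of the covariates and errors. Theorem 1 then gives existence and finiteness of the set of solutions under contraction on average, and pathwise uniqueness under an additional support condition. Together with Theorem 2 on mixing rates, it contains Theorem 1 of Fokianos and Truquet (2019).

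Several ideas are borrowed. The choice of scale in Proposition 1 adapts the entropy decrement argument of Tao (2016). Discarding a null set of parameters is familiar for autonomous piecewise contractions; see Bruin and Deane (2009), Nogueira, Pires and Rosales (2014) and Gaivão and Pires (2024). Finite random attractors appear in Le Jan (1987), and backward iteration of stationary Lipschitz maps in Elton (1990). Our use of forced runs of categories is related to the regeneration scheme of Comets, Fernández and Ferrari (2002).

Section 2 defines the model and proves the estimate on near ties. Section 3 contains the main theorem, with applications and two examples showing its sharpness. Section 4 gives mixing rates.

## 2 Random utility models for categorical time series

### 2.1 A general formulation

Let $E=\{1,\dots,N\}$ with $N\ge2$. Vectors of $\mathbb R^{N-1}$ are given an $N$th coordinate equal to $0$. For such a vector and $\delta\ge0$, put
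$$|v|=\max_{j\in E}v_j-\min_{j\in E}v_j,\qquad \mathcal M_\delta(v)=\{i\in E:v_i\ge\max_jv_j-\delta\}.$$
Then $|\cdot|$ is a norm, and
$$\mathcal M_\delta(v)\subset\mathcal M_{\delta+|v-w|}(w).\tag{1}$$

Throughout, $\xi_t=(Z_t,\varepsilon_t)$, $t\in\mathbb Z$, is stationary and ergodic. The covariate $Z_t$ takes values in a Polish space and the error $\varepsilon_t$ in $\mathbb R^{N-1}$. For an intercept $\theta\in\mathbb R^{N-1}$, consider
$$Y_t\in\mathcal M_0(\theta+\lambda_t+\varepsilon_t),\qquad \lambda_t=f(\lambda_{t-1},\dots,\lambda_{t-p},Y_{t-1},\dots,Y_{t-q},Z_t).\tag{2}$$
We use the more general form
$$Y_t\in\mathcal M_0(\theta+h(X_t)+\varepsilon_t),\qquad X_{t+1}=G(X_t,Y_t,Z_{t+1}).\tag{3}$$
Here $X_t$ lies in a complete separable metric space $(\mathbb X,d)$, $G$ is measurable, and $|h(x)-h(x')|\le d(x,x')$.

For (2), take $X_t=(\lambda_t,\dots,\lambda_{t-p+1},Y_{t-1},\dots,Y_{t-q+1})$. Let $d$ be twice the Euclidean distance between the latent components, plus $1$ if the categorical components differ.

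A *solution* is a process $(X_t,Y_t)_{t\in\mathbb Z}$ that satisfies (3), possibly on an extension of the probability space, with $(X_t)$ bounded in probability. It need not be adapted to $\xi$. It is called stationary, or ergodic, when $(Y_t,\xi_t)_t$ is.

All $\sigma$-fields are completed. Events that quantify over initial states or trajectories are then measurable, by the measurable projection theorem.

### 2.2 A result about near ties

This subsection is deterministic. Call a compactly supported probability measure $\mu$ on $\mathbb R^{N-1}$ *diffuse* if there are $C_1,\nu>0$ such that
$$\mu\{\theta:\#\mathcal M_\delta(\theta+v)\ge2\}\le C_1\delta^\nu\quad\text{for all }v\text{ and all }\delta>0.\tag{4}$$

**Remark 1.** A Borel set that is null for every diffuse measure has Hausdorff dimension at most $N-2$. Indeed, by Frostman's lemma (Mattila, 1995, Theorem 8.8), a Borel set of larger dimension carries a compactly supported probability measure giving mass $O(\delta^{N-2+\nu})$ to balls of radius $\delta$, for some $\nu>0$. The set in (4) lies in $\binom N2$ slabs of width $O(\delta)$. On the support, these are covered by $O(\delta^{-(N-2)})$ such balls, so the measure is diffuse.

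Fix $\kappa\in(0,1)$ and arbitrary maps $v_{t,n}:E^n\to\mathbb R^{N-1}$, $1\le n\le t\le T$. Write $v_{t,n}(y)$ for $v_{t,n}(y_{t-n},\dots,y_{t-1})$. For $\eta\in(0,1)$, let $\mathcal B_T^\eta$ be the closed set of those $\theta$ for which some word $y=(y_0,\dots,y_{T-1})$ satisfies
$$y_t\in\mathcal M_{\kappa^n}(\theta+v_{t,n}(y))\quad\text{whenever }\eta T\le n\le t<T,\tag{5}$$
$$\#\mathcal M_{\kappa^T}(\theta+v_{T,T}(y))\ge2.\tag{6}$$
A union bound over the $N^T$ words controls $\mu(\mathcal B_T^\eta)$ only when $N\kappa^\nu<1$. The next result has no such restriction.

**Proposition 1.** *Let $\mu$ be diffuse. There are a rational $\eta\in(0,1)$ and constants $c,T_0>0$, depending only on $N,\kappa,\mu$, such that $\mu(\mathcal B_T^\eta)\le e^{-cT}$ for all $T\ge T_0$ and all maps $v_{t,n}$.*

*Proof.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Suppose a set of values of a pair $(U,V)$ has probability $u$ under the joint law, and at most $e^{-x}$ under the product of the marginals. The data processing inequality, applied to its indicator, gives
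$$ux\le\mathsf I(U;V)+\log2.\tag{7}$$

Let $[\theta]_n$ be obtained by rounding each coordinate down to a multiple of $\kappa^n$. Then $|\theta-[\theta]_n|\le\kappa^n$. Choose $a>0$ such that, for all $n\ge1$, $[\theta]_n$ takes at most $e^{an}$ values on the support of $\mu$. Set
$$\gamma=\tfrac\nu3\log(1/\kappa),\qquad C_2=(a+\log N)(1+\gamma^{-1}\log N).$$
Fix an integer $L>\max(1,C_2/\gamma)$, and put $J=L^2$, $\eta=1/(2L^{J+1})$ and $c=\gamma\eta$. Below, the $O(1)$ terms and the meaning of "large $T$" depend only on $N,\kappa,\mu$.

Suppose that $\mu(\mathcal B_T^\eta)>e^{-cT}$ with $T$ large. Draw $\Theta$ from $\mu$ conditioned on $\mathcal B_T^\eta$. Let $Y$ be the lexicographically first word satisfying (5) and (6) for $\Theta$. By (1) and (4), for every fixed $v$ and $n\ge\eta T$,
$$\mathbb P\big(\#\mathcal M_{2\kappa^n}([\Theta]_n+v)\ge2\big)\le e^{cT}C_13^\nu e^{-3\gamma n}\le T^{-1}e^{-\gamma n}.\tag{8}$$

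By (1) and (6), the event $\#\mathcal M_{2\kappa^T}([\Theta]_T+v_{T,T}(Y))\ge2$ is certain. By (8), it has probability at most $e^{-\gamma T}$ under the product of the laws of $Y$ and $[\Theta]_T$. Hence (7) gives
$$\mathsf H(Y)\ge\mathsf I(Y;[\Theta]_T)\ge\gamma T-\log2.\tag{9}$$
We will contradict this bound.

We first select a scale. Let $n_j=L^j\lfloor T/L^{J+1}\rfloor$ and $\Theta_j=[\Theta]_{n_j}$. Then $n_0\ge\eta T$ and $0\le T-n_{J+1}=O(1)$. For $0\le j\le J$, let $\mathcal I_j$ be the partition of $[0,n_{J+1})$ into intervals of length $n_{j+1}$, and put
$$S_j=\sum_{I\in\mathcal I_j}\mathsf H(Y_I\mid\Theta_j).$$
Since $0\le S_j\le T\log N$, some $j\in\{1,\dots,J\}$ has $S_{j-1}-S_j\le T\log N/L^2$. Fix this $j$. By subadditivity of conditional entropy,
$$\sum_{I\in\mathcal I_j}\mathsf H(Y_I)\le\sum_{I\in\mathcal I_j}\big\{\mathsf H(Y_I\mid\Theta_{j-1})+an_{j-1}\big\}\le S_{j-1}+aT/L^2.$$
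Subtracting $S_j$ yields
$$\sum_{I\in\mathcal I_j}\mathsf I(Y_I;\Theta_j)\le(a+\log N)T/L^2.\tag{10}$$

Next we show that near ties are rare at this scale. Put $n=n_j$. For $I=[s,s+Ln)\in\mathcal I_j$, let $\mathcal A_I$ be the event that $\#\mathcal M_{2\kappa^n}(\Theta_j+v_{t,n}(Y))\ge2$ for some $t\in[s+n,s+Ln)$. It is determined by $(Y_I,\Theta_j)$. By (8), its probability under the product law is at most $e^{-\gamma n}$. So (7) gives
$$\gamma n\,\mathbb P(\mathcal A_I)\le\mathsf I(Y_I;\Theta_j)+\log2.\tag{11}$$

Outside $\mathcal A_I$, (1) and (5) show that $Y_t$ is the only element of $\mathcal M_{2\kappa^n}(\Theta_j+v_{t,n}(Y))$ for each such $t$. The block $Y_I$ is then determined recursively by $\Theta_j$ and its first $n$ letters. Therefore
$$\mathsf H(Y_I\mid\Theta_j)\le\log2+n\log N+\mathbb P(\mathcal A_I)\,Ln\log N.$$
There are at most $L^J$ blocks. Summing over them and using (10) and (11), we get
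$$S_j\le\frac{T\log N}{L}+\frac{(a+\log N)\log N}{\gamma}\,\frac TL+O(1).$$
Since $\mathsf H(\Theta_j)\le aT/L$, it follows that
$$\mathsf H(Y)\le\mathsf H(\Theta_j)+S_j+O(1)\le C_2T/L+O(1).$$
As $C_2/L<\gamma$, this contradicts (9) for large $T$. ∎

### 2.3 Application to the latent recursion

For $s\le t$, let $G^y_{s,t}$ map the state at time $s$ to the state at time $t$ when the categories $y_s,\dots,y_{t-1}$ are fed into the recursion. Fix $o\in\mathbb X$ and put
$$\Lambda_{s,t}=\max_y\operatorname{Lip}(G^y_{s,t}),\qquad b_t=\max_{i\in E}d(G(o,i,Z_t),o).$$
From now on we assume contraction on average.

**(A1)** $\mathbb E\log^+\Lambda_{0,1}<\infty$, $\mathbb E\log^+b_0<\infty$, and $\mathbb E\log\Lambda_{0,k}<0$ for some $k\ge1$.

Some statements also use uniform contraction.

**(U)** There are $C>0$ and $\rho\in(0,1)$ such that $\Lambda_{0,n}\le C\rho^n$ a.s. for all $n$, and $d(G(x,i,z),G(x,j,z))\le C$ for all $x,i,j,z$.

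**Lemma 1.** *There is $\kappa\in(0,1)$ such that the following hold almost surely.*

1. *Uniformly in $-T\le s\le t\le T$, we have $\Lambda_{s,t}\le\kappa^{2(t-s)}e^{o(T)}$ and $W_t:=\sum_{u\le t}\Lambda_{u,t}b_u\le e^{o(T)}$.*
2. *The limit $\Phi_t(y)=\lim_{s\to-\infty}G^y_{s,t}(o)$ exists uniformly in $y\in E^{\mathbb Z}$. Its range $K_t$ lies within distance $W_t$ of $o$. Moreover $G^y_{s,t}(\Phi_s(y))=\Phi_t(y)$ and $G^y_{s,t}(K_s)\subset K_t$.*
3. *Let $D_t=1+\operatorname{diam}K_t$. Let $m_T$ be the least $m\ge1$ such that $\Lambda_{t-n,t}D_{t-n}\le\kappa^n$ whenever $m\le n\le t\le T$. Then $m_T=o(T)$.*

*Under (U) we take $\kappa=\sqrt\rho$, and then $D_t$ and $m_T$ are bounded by constants.*

*Proof.* Truncate $\log\Lambda_{u,u+k}$ from below to get an integrable stationary sequence $\ell_u$ with negative mean. Define $\kappa$ by $\mathbb E\ell_0=2k\log\kappa$. Cut $[s,t]$ at the points of one residue class modulo $k$, use submultiplicativity, and average over the $k$ classes. This gives
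$$\log\Lambda_{s,t}\le\frac1k\sum_{u=s}^{t-k}\ell_u+2k\max_{|u|\le T}\log^+\Lambda_{u,u+1}.$$
By the ergodic theorem, the right side is $2(t-s)\log\kappa+o(T)$, uniformly. Integrability also gives $\max_{|u|\le T}\log^+b_u=o(T)$. In $W_t$, the terms with $u\ge-2T$ thus sum to at most $e^{o(T)}$, and each other term is at most $\kappa^{|u|}e^{o(|u|)}$. This proves 1.

Assertion 2 follows from $d(G^y_{u-1,t}(o),G^y_{u,t}(o))\le\Lambda_{u,t}b_u$ and the continuity of the maps. Assertion 3 follows from 1 and $D_t\le1+2W_t$. Under (U), changing one letter at a time gives $\operatorname{diam}K_t\le C^2/(1-\rho)$, which proves the last claim. ∎

Fix $\theta$. A *path from time $s$* is a sequence $(x_t,y_t)_{t\ge s}$ satisfying (3) for the realized $\xi$. Let $\mathcal S_s$ be the set of category sequences of those paths from time $s$ for which $d(x_t,K_t)\le1$ for all $t\ge s$. These sets have three properties.

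- They are nonempty, since one can start at $o_s:=\Phi_s(\dots,N,N,\dots)$.
- Restriction maps $\mathcal S_s$ into $\mathcal S_t$ for $t\ge s$.
- Every path restricts to an element of $\mathcal S_t$ for large $t$, since $d(x_t,K_t)\le\Lambda_{s,t}d(x_s,K_s)\to0$.

Let $\Gamma_T$ be the event that two elements of $\mathcal S_0$ agree on $[0,T)$ and differ at $T$. From now on, $\mathcal B_T^\eta$ is the random set built from
$$v_{t,n}(y)=h\big(G^y_{t-n,t}(o_{t-n})\big)+\varepsilon_t .$$
Every path defining an element of $\mathcal S_0$ satisfies $d(x_u,o_u)\le D_u$. Hence
$$|h(x_t)+\varepsilon_t-v_{t,n}(y)|\le\kappa^n\quad\text{for }m_T\le n\le t\le T.\tag{12}$$
Together with (1), this gives
$$\Gamma_T\cap\{m_T\le\eta T\}\subset\{\theta\in\mathcal B_T^\eta\}.\tag{13}$$
Call $\theta$ *regular* if $\mathbb P(\theta\in\mathcal B_T^\eta)$ decays exponentially in $T$ for some rational $\eta\in(0,1)$.

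**Corollary 1.** *The set $\mathcal N_1$ of non-regular intercepts is Borel and is null for every diffuse measure. If $\theta$ is regular, then almost surely only finitely many $\Gamma_T$ occur. If in addition (U) holds, $\mathbb P(\Gamma_T)$ decays exponentially.*

*Proof.* The functions $\theta\mapsto\mathbb P(\theta\in\mathcal B_T^\eta)$ are Borel, hence so is $\mathcal N_1$. The constants in Proposition 1 do not depend on the realization of $\xi$. So Fubini's theorem gives
$$\int\sum_Te^{cT/2}\,\mathbb P(\theta\in\mathcal B_T^\eta)\,\mu(d\theta)<\infty,$$
and $\mu(\mathcal N_1)=0$. The other claims follow from (13), Lemma 1 and the Borel–Cantelli lemma. ∎

## 3 Stationarity and ergodicity without exogeneity

### 3.1 A general result

Any solution satisfies $X_t=\Phi_t(Y)$ a.s., because $\Lambda_{s,t}d(X_s,o)\to0$ in probability as $s\to-\infty$. Solutions are therefore exactly the random elements of
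$$\mathcal S=\{y\in E^{\mathbb Z}:y_t\in\mathcal M_0(\theta+h(\Phi_t(y))+\varepsilon_t)\text{ for all }t\}.$$

Let $\mathcal H=\sigma(Z_t:t\in\mathbb Z)$. **If (U) holds, $\mathcal H$ may instead be taken trivial.** Fix one choice, and put $\mathcal G_t=\mathcal H\vee\sigma(Z_t,\xi_{t-1},\xi_{t-2},\dots)$. We use two further conditions.

**(A2)** For all $n,R\ge1$, the event
$$F_{n,R}=\{\#\mathcal M_R(h(o_t)+\varepsilon_t)=1\text{ for }0\le t<n\}$$
satisfies $\mathbb P(F_{n,R}\mid\mathcal H)>0$ a.s.

**(A3)** For $i\ne j$, the conditional law of $\varepsilon_{it}-\varepsilon_{jt}$ given $\mathcal G_t$ has a density bounded by a constant.

**Remark 2.** Condition (A2) says that the inputs can force the category for $n$ consecutive periods. It concerns only supports, and allows discrete errors. It holds if the finite-dimensional laws of $\varepsilon$ given $Z$ have full support. Under (U), it also holds if the law of $\varepsilon_t$ given $Z_t,\xi_{t-1},\xi_{t-2},\dots$ has full support, by successive conditioning.

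**Theorem 1.** *Assume (A1). There is a Borel set $\mathcal N\subset\mathbb R^{N-1}$ of Hausdorff dimension at most $N-2$, and hence of Lebesgue measure zero, with the following properties.*

1. *For $\theta\notin\mathcal N$, there is a nonrandom integer $r\ge1$ such that $\#\mathcal S=r$ a.s. Almost surely, no element of $\mathcal S$ has a tie for the largest utility, and every path has, from some time on, the same categories as an element of $\mathcal S$. There are at least one and at most $r$ laws of stationary ergodic solutions.*
2. *If (A2) also holds and $\theta\notin\mathcal N$, then $r=1$. The solution is pathwise unique, $Y_t$ is a function of $(\xi_t,\xi_{t-1},\dots)$, and $(X_t,Y_t,\xi_t)_t$ is stationary and ergodic. If $\xi$ is $\alpha$-mixing or $\beta$-mixing, then so is $(Y_t,\xi_t)_t$.*
3. *If (A3) holds, one can take $\mathcal N=\emptyset$.*

The law of $\xi$ is held fixed as $\theta$ varies, and $\mathcal N$ depends on that law. For binary series, $\mathcal N$ has dimension zero.

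*Proof.*

**1.** Let $\theta$ be regular. By Corollary 1, the elements of $\mathcal S_0$ are determined by their restrictions to one finite random interval. So $\mathcal S_0$ is finite a.s., and by stationarity so is every $\mathcal S_s$.

Call two sequences equivalent if they eventually agree, and let $r_s$ be the number of classes in $\mathcal S_s$. Restriction is injective on classes, so $r_s\le r_{s+1}$. Stationarity forces equality, and ergodicity makes the common value a constant $r$. Restriction thus identifies the classes of all the $\mathcal S_s$.

Let $\tau_s$ be the least $t\ge s$ such that equivalent elements of $\mathcal S_s$ agree on $[t,\infty)$. Then $\tau_s\le\tau_{s+1}$, and $(\tau_s-s)_s$ is finite and stationary. Hence $\tau_s\to-\infty$ a.s. as $s\to-\infty$. Each class therefore defines a sequence $y\in E^{\mathbb Z}$: let $y_t$ be the common value at time $t$ of its members in $\mathcal S_s$, for any $s$ with $\tau_s\le t$.

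To see that $y\in\mathcal S$, fix $u<t$ and choose $s$ with $\tau_s\le u$. A path representing the class in $\mathcal S_s$ agrees with $y$ from time $u$ on. Its state therefore satisfies $d(x_t,\Phi_t(y))\le\Lambda_{u,t}D_u$. This bound tends to $0$ as $u\to-\infty$, so (1) gives $y_t\in\mathcal M_0(\theta+h(\Phi_t(y))+\varepsilon_t)$.

Conversely, an element of $\mathcal S$ restricts to the same class in every $\mathcal S_s$, so it is the sequence defined by that class. Thus $\#\mathcal S=r$. Every path restricts to some $\mathcal S_t$, and so eventually agrees with an element of $\mathcal S$.

If an element of $\mathcal S$ has a tie at time $T\ge1$, both choices continue as paths with states in $K_t$, so $\Gamma_T$ occurs. The probability of such a tie does not depend on $T$, and $\mathbb P(\Gamma_T)\to0$. It is therefore zero.

Given $\xi$, choose $Y$ uniformly in $\mathcal S$. The law $Q$ of $(Y,\xi)$ is stationary. For a shift-invariant set $A$, the variable $Q(A\mid\xi)$ is invariant, hence constant, and it is a multiple of $1/r$. So the invariant $\sigma$-field of $Q$ is generated by at most $r$ atoms. Conditioning on an atom preserves the law of $\xi$ and gives an ergodic solution. The law of any stationary solution is bounded by $rQ$. Its density is then invariant, so it is a mixture of these conditioned laws. By Remark 1, assertion 1 holds with $\mathcal N=\mathcal N_1$.

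**2.** Let $\mathcal N_2$ be the set of regular $\theta$ with $\mathbb P(\#\mathcal S\ge2)>0$, that is, with $r\ge2$. This set is Borel. Indeed, $\mathcal S$ is the zero set in the compact space $E^{\mathbb Z}$ of $\sum_t2^{-|t|}\min(1,e_t(y))$, where $e_t(y)$ is the largest utility minus the utility of $y_t$. This function is continuous in $y$ and measurable in $(\theta,\xi)$, so its minimum over each cylinder is measurable.

Let $\mu$ be diffuse and supported in $\{|\theta|\le R\}$, and take $\eta,c$ from Proposition 1. By Lemma 1, for every large $n$ there is $R_n$ such that
$$\Omega_n=\{m_T\le\eta T\text{ for all }T\ge n\}\cap\{D_t\le R_n\text{ for }0\le t<n\}$$
has positive probability. This event depends only on $Z$. Under (U) we choose $R_n$ so that it has probability one. In either case $\Omega_n\in\mathcal H$. By (A2), the event $F_n=\Omega_n\cap F_{n,R+R_n}$ has positive probability. It does not depend on $\theta$.

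On $F_n$, if $|\theta|\le R$, then (1) shows that all elements of $\mathcal S_0$ agree on $[0,n)$. If also $\theta\in\mathcal N_2$, then a.s. on $F_n$ some $\Gamma_T$ with $T\ge n$ occurs. By (13), Fubini's theorem and Proposition 1,
$$\mu(\mathcal N_2)\,\mathbb P(F_n)\le\mathbb E\Big[\mathbf 1_{F_n}\sum_{T\ge n}\mu(\mathcal B_T^\eta)\Big]\le\mathbb P(F_n)\sum_{T\ge n}e^{-cT}.$$
The factor $\mathbb P(F_n)$ appears on the right because Proposition 1 holds for every realization of $\xi$. Cancelling it and letting $n\to\infty$ gives $\mu(\mathcal N_2)=0$. We take $\mathcal N=\mathcal N_1\cup\mathcal N_2$ and apply Remark 1.

For $\theta\notin\mathcal N$, the only element $Y$ of $\mathcal S$ is a function of $\xi$ commuting with the shift. This gives stationarity and ergodicity. Let $Y^{(s)}$ denote the categories of the path started from $o$ at time $s$, with ties resolved by the least index. By assertion 1,
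$$\pi(n):=\mathbb P\big(Y_t^{(0)}\ne Y_t\text{ for some }t\ge n\big)\longrightarrow0.$$
Now $Y_t^{(s)}$ depends only on $\xi_s,\dots,\xi_t$, and it tends to $Y_t$ in probability as $s\to-\infty$. So $Y$ is adapted to $\mathcal F_t=\sigma(\xi_u:u\le t)$. Put $V_t=(Y_t,\xi_t)$. Replacing $Y$ by $Y^{(n)}$ on $[2n,\infty)$ gives
$$\alpha_V(2n)\le\alpha_\xi(n)+2\pi(n),\qquad\beta_V(2n)\le\beta_\xi(n)+2\pi(n).\tag{14}$$

**3.** Fix any $\theta$. The vector $v_{t,n}(y)-\varepsilon_t$ is $\mathcal G_t$-measurable. So (A3) gives a constant $C_3$ such that, for each word $y$,
$$\mathbb P\big(\#\mathcal M_{\kappa^n}(\theta+v_{t,n}(y))\ge2\mid\mathcal G_t\big)\le C_3\kappa^n.\tag{15}$$
Choose a rational $\eta\in(0,1)$ with $N^\eta\kappa<1$, and put $n=\lceil\eta T\rceil$. For $t\ge n$, let $\mathcal W_t$ be the set of words of length $t$ that satisfy the inclusion in (5), for this $n$, at times $n,\dots,t-1$. This set is $\mathcal G_t$-measurable, and $\#\mathcal W_n=N^n$. By (15),
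$$\mathbb E\#\mathcal W_{t+1}\le(1+NC_3\kappa^n)\,\mathbb E\#\mathcal W_t.$$
Applying (15) once more at time $T$ gives
$$\mathbb P(\theta\in\mathcal B_T^\eta)\le N^n(1+NC_3\kappa^n)^TC_3\kappa^T=O\big((N^\eta\kappa)^T\big).$$
Hence $\mathcal N_1=\emptyset$.

Suppose now that (A2) holds and $r\ge2$. Define $F_n$ as above with $R\ge|\theta|$, and note that $F_n\in\mathcal G_n$. Let $y^*\in\mathcal S_0$ come from the path started at $o_0$, with ties resolved by the least index. Its first $T$ letters are $\mathcal G_T$-measurable.

Almost surely on $F_n$, there is a first time $T\ge n$ at which the elements of $\mathcal S_0$ do not all agree. At that time, (1) and (12) give $\#\mathcal M_{\kappa^T}(\theta+v_{T,T}(y^*))\ge2$. By (15),
$$\mathbb P(F_n)\le\mathbb P(F_n)\,C_3\sum_{T\ge n}\kappa^T,$$
which is impossible for large $n$. Hence $\mathcal N_2=\emptyset$. ∎

**Remark 3.** Fokianos and Truquet (2019, Theorem 1) consider (2) without covariates. They assume that the companion maps of $f$ are Lipschitz in the latent values and the categories, and that their $k$-fold compositions contract uniformly in the latent values. Two states fed with the same categories have equal categorical components after $q-1$ steps, so (A1) and (U) hold.

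Take $\theta=0$ and $\varepsilon_{it}=g_{it}-g_{Nt}$, with i.i.d. standard Gumbel variables $g_{it}$. Then (A2) and (A3) hold. Any process with the multinomial logistic conditional probabilities can be equipped with such errors: draw $\varepsilon_t$ from its law conditioned on $Y_t$ being the maximizer. Pathwise uniqueness therefore implies their uniqueness in law. The same argument applies with strictly exogenous covariates. Their mixing statement is contained in Theorem 2 below.

### 3.2 Linear models

Identify each category with its indicator vector in $\mathbb R^{N-1}$, and let
$$\lambda_t=\sum_{i=1}^pA_i\lambda_{t-i}+\sum_{i=1}^qB_iY_{t-i}+B_0Z_t.$$
Assume that $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$, and that $\mathbb E\log^+\|Z_0\|<\infty$. The powers of the companion matrix then decay geometrically, so (A1) and (U) hold for all $B_0,\dots,B_q$. A constant term $A_0$ in the recursion corresponds to $\theta=(I-\sum_iA_i)^{-1}A_0$.

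With $\mathcal H$ trivial, Theorem 1 gives a unique solution for *every* intercept in both of the following cases.

- The errors are those of the logistic model, and $\varepsilon_t$ is independent of $(Z_t,\xi_{t-1},\xi_{t-2},\dots)$. In the binary first-order case, the condition $|A_1|+|B_1|/4<1$ is thus replaced by $|A_1|<1$.
- The process $\xi$ is Gaussian, with a nonsingular one-step prediction error covariance. This covers dynamic probit models with autocorrelated errors and covariates correlated with the errors at all leads and lags.

The next example shows that the exceptional set cannot be removed in general, even for rapidly mixing errors.

**Proposition 2.** *For every $N\ge2$, there is a linear model without covariates, satisfying (A1), (U) and (A2) and having geometrically $\phi$-mixing errors, that has two stationary ergodic solutions with different laws for every $\theta\in\{0\}\times(-1,1)^{N-2}$. The dimension bound in Theorem 1 is therefore attained.*

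*Proof.* First let $N=2$, and write $Y_t\in\{0,1\}$ for the indicator of the first category. Take $\lambda_t=(\lambda_{t-1}+Y_{t-1})/2$, so that $\lambda_t=\sum_{j\ge1}2^{-j}Y_{t-j}$.

Let $(\zeta_t)$ be i.i.d. standard normal, and call $t$ *marked* if $|\zeta_t|\le1$. At unmarked times put $\varepsilon_t=\zeta_t$. If $t$ is marked and $t-m$ is the previous marked time, put
$$\varepsilon_t=-2^{-m}-\sum_{1\le j<m}2^{-j}\mathbf 1\{\zeta_{t-j}>0\}.$$
Runs of large $\zeta_t$ give (A2). When $[1,n)$ contains a marked time, $(\varepsilon_t)_{t\ge n}$ depends only on $(\zeta_t)_{t\ge1}$. Hence $\varepsilon$ is geometrically $\phi$-mixing.

Let $\theta=0$. At unmarked times the model says that $Y_t=\mathbf 1\{\zeta_t>0\}$. Both values occur in every past, so $0<\lambda_t<1$ for all $t$. At marked times,
$$\lambda_t+\varepsilon_t=2^{-m}(Y_{t-m}+\lambda_{t-m}-1),$$
so the model says that $Y_t=Y_{t-m}$. Thus one solution equals $0$ at all marked times, and another equals $1$. Both are factors of $\zeta$, and their means differ.

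For $N>2$, add categories $1<i<N$ with $\lambda_{it}=0$ and $\varepsilon_{it}=-2$. They are never chosen when $|\theta_i|<1$. ∎

### 3.3 Non-linear models

Consider $\lambda_t=f(\lambda_{t-1},Y_{t-1},Z_t)$, and suppose that, for some norm,
$$\|f(x,i,z)-f(x',i,z)\|\le\ell(z)\|x-x'\|.$$
Then (A1) holds if $\log^+\ell(Z_0)$ and $\log^+\max_i\|f(0,i,Z_0)\|$ are integrable and $\mathbb E\log\ell(Z_0)<0$. This is the contraction condition of Doukhan, Neumann and Truquet (2023). For categorical responses, Theorem 1 replaces their independence assumptions by (A2) and (A3). For almost every intercept, (A2) alone suffices.

Without (U), the conditioning on the covariates in (A2) cannot be omitted. To see this, take i.i.d. logistic errors and the binary model
$$\lambda_t=(1-Z_t)\lambda_{t-1}+Z_tY_{t-1},\qquad Z_t=\mathbf 1\{-2/3<\varepsilon_{t-1}<-1/3\}.$$
Condition (A1) holds, and (A2) and (A3) would hold with $\mathcal H$ trivial. Yet $\lambda\equiv0$ and $\lambda\equiv1$ both give stationary ergodic solutions whenever $|\theta|<1/3$. So contraction on average does not ensure uniqueness for predetermined covariates, whereas uniform contraction does.

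## 4 Mixing rates

For observation-driven models with strictly exogenous covariates, Truquet (2023, Theorem 2) transfers strong mixing rates to the response without loss. For finite-order models with general dependent inputs, Theorem 3 of that paper turns a rate $n^{-a}$, $a>1$, into $n^{1-a'}$ for any $1<a'<a$. We show that under (U) there is no loss, even with both a latent recursion and dependent errors. Recall that $V_t=(Y_t,\xi_t)$.

**Theorem 2.** *Assume (A1), (U) and (A2), and let $\theta\notin\mathcal N$.*

1. *Suppose that $\mathbb Eb_0^\delta<\infty$ for some $\delta>0$. If $\alpha_\xi(n)=O(n^{-a})$ with $a>0$, then $\alpha_V(n)=O(n^{-a})$. The same holds for the $\beta$-mixing coefficients.*
2. *If $b_0$ is bounded and $\xi$ is geometrically $\phi$-mixing, then $V$ is geometrically $\phi$-mixing.*

Since $\alpha_V\ge\alpha_\xi$ and $\beta_V\ge\beta_\xi$, the exponent in the first assertion cannot be improved.

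*Proof.* As $r=1$, all elements of $\mathcal S_s$ agree from time $\tau_s$ on. Put $\chi(n)=\mathbb P(\tau_0>n)$, which decreases to $0$. By Corollary 1, $\mathbb P(\Gamma_T)=O(e^{-cT})$. The value of $c>0$ may change from line to line.

**1.** We may assume $\delta\le1$. Then $\mathbb EW_0^\delta<\infty$, so $\mathbb P(W_s+1>\kappa^{-n})=O(e^{-cn})$.

For large $n$, let $\mathcal E_s$ be the event that all paths from time $s$ with $d(x_s,o)\le\kappa^{-n}$ have the same categories on $[s+2n,s+3n)$. It depends only on $\xi_s,\dots,\xi_{s+3n}$. On $\{W_s+1\le\kappa^{-n}\}$ two facts hold.

(i) These paths satisfy $d(x_t,K_t)\le2C\kappa^{2(t-s)-n}\le1$ for $t\ge s+n$. They therefore restrict to $\mathcal S_{s+n}$, and $\tau_{s+n}\le s+2n$ implies $\mathcal E_s$.

(ii) Every element of $\mathcal S_s$ comes from such a path. So $\mathcal E_s$ implies $\tau_s\le s+2n$, unless some $\Gamma_T$ with $T\ge n$, shifted by $s+2n$, occurs.

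By (i), $\mathbb P(\mathcal E_s^c)\le\chi(n)+O(e^{-cn})$. By (ii) and $\tau_0\le\tau_{4n}$,
$$\chi(6n)\le\mathbb P(\mathcal E_0^c\cap\mathcal E_{4n}^c)+O(e^{-cn})\le\chi(n)^2+\alpha_\xi(n)+O(e^{-cn}).$$
Choose a large $n_0$ with $\chi(n_0)\le6^{-a}/2$. The numbers $u_j=(6^jn_0)^a\chi(6^jn_0)$ satisfy $u_{j+1}\le u_j/2+O(1)$, so they are bounded. By monotonicity, $\chi(n)=O(n^{-a})$.

Fact (i) also gives $\pi(2n)\le\chi(n)+O(e^{-cn})$. Both claims now follow from (14) and $\alpha_\xi\le\beta_\xi$.

**2.** Here $W_t\le W$ for a constant $W$. Let $\mathcal P_s$ be the set of paths from time $s$ with $d(x_s,o)\le W+1$. Fix $n$ such that
$$C\rho^n(2W+1)\le1,\qquad\chi(n)+\phi_\xi(n)\le1/2.$$
For $u\ge s+n$, a path in $\mathcal P_s$ restricts to a path in $\mathcal P_u$ whose categories lie in $\mathcal S_u$.

Let $\psi(s)$ be the first time $t\ge s+3n$ at which the paths of $\mathcal P_{s+n}$ do not all have the same category, with $\psi(s)=\infty$ if there is none. It is a stopping time, and it depends only on $(\xi_t)_{t\ge s+n}$. If it is finite, then $\tau_{s+2n}>s+3n$. Hence
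$$\mathbb P(\psi(s)<\infty\mid\mathcal F_s)\le\chi(n)+\phi_\xi(n)\le1/2.$$

Suppose that $\psi(s)=s+m$ with $m\ge6n$, and put $u=s+\lceil m/2\rceil$. Then two paths of $\mathcal P_u$ have the same categories on $[u,s+m)$ and different ones at $s+m$. This last event depends only on $(\xi_t)_{t\ge u}$, and has probability at most $\mathbb P(\Gamma_{\lfloor m/2\rfloor-n})$. Therefore
$$\mathbb P(\psi(s)=s+m\mid\mathcal F_s)\le O(e^{-cm})+\phi_\xi(\lceil m/2\rceil)=O(e^{-cm}),$$
with nonrandom constants. By the last two bounds, there is $z>1$ such that
$$\mathbb E\big[z^{\psi(s)-s}\mathbf 1\{\psi(s)<\infty\}\mid\mathcal F_s\big]\le3/4.$$

Define stopping times $s_0=s$ and $s_{j+1}=\psi(s_j)$, and let $S$ be the last finite one. Then $S$ exists a.s., and
$$\mathbb E[z^{S-s}\mid\mathcal F_s]\le\sum_{j\ge0}(3/4)^j=4.$$
The solution and the path defining $Y^{(s)}$ both restrict to $\mathcal P_{S+n}$. Their categories thus agree from time $S+3n$ on, and
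$$\mathbb P\big(Y_t\ne Y_t^{(s)}\text{ for some }t\ge s+m\mid\mathcal F_s\big)\le4z^{3n-m}.$$
Taking $s=m$ and arguing as for (14) gives $\phi_V(2m)\le\phi_\xi(m)+8z^{3n-m}$. ∎

## References

Bruin, H. and J. H. B. Deane (2009). Piecewise contractions are asymptotically periodic. *Proc. Amer. Math. Soc.* 137, 1389–1395.

Comets, F., R. Fernández and P. A. Ferrari (2002). Processes with long memory: regenerative construction and perfect simulation. *Ann. Appl. Probab.* 12, 921–943.

de Jong, R. M. and T. Woutersen (2011). Dynamic time series binary choice. *Econometric Theory* 27, 673–702.

Debaly, Z. M. and L. Truquet (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. *Econometric Theory* 37. arXiv:1908.00845.

Debaly, Z. M. and L. Truquet (2023). Multivariate time series models for mixed data. *Bernoulli* 29. arXiv:2104.01067.

Doukhan, P., M. H. Neumann and L. Truquet (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab.* 33. arXiv:2007.07623.

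Elton, J. H. (1990). A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl.* 34, 39–47.

Fokianos, K. and L. Truquet (2019). On categorical time series models with covariates. *Stochastic Process. Appl.* 129. arXiv:1709.09372.

Gaivão, J. P. and B. Pires (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Le Jan, Y. (1987). Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 111–120.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Nogueira, A., B. Pires and R. A. Rosales (2014). Asymptotically periodic piecewise contractions of the interval. *Nonlinearity* 27. arXiv:1310.5784.

Tao, T. (2016). The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi* 4, e8.

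Truquet, L. (2020). Coupling and perturbation techniques for categorical time series. *Bernoulli* 26. arXiv:1907.13533.

Truquet, L. (2023). Strong mixing properties of discrete-valued time series with exogenous covariates. *Stochastic Process. Appl.* 160. arXiv:2112.03121.
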